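# A Vasilevskii–Chow Theorem for Grey-Box Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system built from $l$ unknown components often has to be tested as a whole. The known bounds on the size of a complete test suite are then exponential, or doubly exponential, in $l$. We show that this explosion is avoidable when the components are deterministic, all actions are visible, and at most $c$ unknown components take part in any one action. Suppose that each component has at most $k$ actions, a specification whose $r$ states are identifiable in their context, and at most $d$ extra states. Let $\rho=r(d+1)^{kd}\ge 2$. Then $16\,l\,k^2\rho^{18c}$ tests suffice, whatever the known part of the system is. For $k\ge6$, at least $\lfloor l/c\rfloor\rho^{c/8}$ tests can be necessary. With no specification and no identifiability assumption, a network of $n$-state components with a finite-state known part can be learned exactly with $l\cdot 2^{O(ckn\log n)}$ tests. Our bounds concern the number of tests, not their length or the time needed to find them.

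## 1 Introduction

Conformance testing is what allows a finite set of experiments to prove something about a system whose model is missing. Vasilevskii [18] and Chow [1] showed that its cost is polynomial in the size of the specification, and exponential only in the number of *extra* states that the implementation may have. Black box checking [14] rests on this theorem. Elkind, Genest, Peled and Qu [3] asked how much is gained when the system is a *grey box*: its architecture and some components (white boxes) are known, while the other components (black boxes) cannot be run in isolation.

For one black box, they obtained a number of tests that is independent of the white box. However, this number is exponential in *all* the states of the black box. Moreover, several black boxes are handled by merging them into their product, so $l$ components lead to a bound doubly exponential in $l$.

In this paper we remove both obstacles, in the model of [3], where components are deterministic and synchronize on visible actions. Let each black box have at most $k$ actions, and let at most $c$ black boxes share any action.

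- **Testing.** Suppose that the $r$ specified states of each component are *identifiable* in their context (Section 4), and that each implementation has at most $d$ extra states. All components may be faulty at once. With $\rho=r(d+1)^{kd}\ge2$, there is a complete suite of at most $16\,lk^2\rho^{18c}$ tests. For $c\le2$ it has $O(l\,k^2r^2(d+1)^{16kd})$ tests, which is quadratic in $r$, as for an isolated machine. The white box is arbitrary (Theorem 1).
- **Checking.** Without a specification, a network of $n$-state black boxes and a finite-state white box can be learned exactly, and hence model checked, with $l\cdot2^{O(ckn\log n)}$ tests. If known local probes identify the states of each component up to $d$ duplicates, the bound is polynomial in $n$ and the number of probes, for fixed $c,k,d$ (Theorem 2).
- **Optimality.** For $k\ge6$, the exponent of $\rho$ is optimal up to a constant factor. The testing bound becomes false if communication is hidden, or if identifiability is weakened to distinguishability from each state of the white box (Section 5.1).

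The main new idea is to give every state of a faulty component a short *address*. It consists of the last state that can be recognized with certainty, and a route from there through at most $2d$ doubtful states. A bounded number of global runs per address and action then stand for all the others.

Testing in context goes back to Petrenko et al. [16]. The closest complete methods are state counting [15] and its extension by Larrauri and Bloem [8]. They treat one black box and explore pairs of a specification state and a context state, so their bounds depend on the size of the context. Lee et al. [9] and Hierons [7] test the local transitions of communicating machines without building the product, but to our knowledge give no guarantee against extra states. The methods of [4, 5, 19] need direct access to the components. Compositional learning from global experiments [6, 13] assumes an equivalence oracle, which is what a complete suite has to provide.

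We borrow several tools. Separating pairs of test sequences is the principle of the H-method [2] and of apartness [17]. The problem of blaming a refused action on one component appears in [13]. Our learner follows the enumeration algorithm of Li, Littman and Walsh [10], and our first lower bound refines the locks of [3, 12].

## 2 Preliminaries

An *automaton* $\mathcal B$ is finite and deterministic, may lack some transitions, and has only accepting states. We write $\mathcal B(u)$ for the state reached by the word $u$, and $\mathcal L(\mathcal B)$ for the set of words for which this state exists. Logarithms are in base 2.

A *test* is a word. It is applied after a reliable reset, and tells whether the word can be executed. A system *passes* the test if it gives the same answer as the specification. A set of tests is *complete* for a class of systems if every system of the class that passes them all has the language of the specification.

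We use the classical fact [12] that two automata with at most $N$ states are equivalent if they agree on all words of length at most $2N$.

## 3 The Known Testing Procedures

We recall the two results that we extend. They serve only for comparison.

**Proposition 1** [1, 18]. *A minimal specification with $r$ states over $k$ letters has a suite of $O(r^2k^{d+1})$ tests that is complete for automata with at most $r+d$ states.*

**Proposition 2** [3]. *The product of a known automaton with an unknown $n$-state automaton over $k$ letters can be learned with $2^{O(kn\log n)}$ tests.*

Take $l$ components, each with $r$ specified states and $d\ge1$ extra states. Their product may have $(r+d)^l-r^l$ extra states, so Proposition 1 gives a doubly exponential bound. So does Proposition 2 when it is applied to the product. Its proof eliminates candidates one at a time and can also be run on $l$-tuples of candidates. This gives $2^{O(lkn\log n)}$ tests, where $n=r+d$.

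## 4 Our Model

Let $\Sigma$ be a finite alphabet. A *network* $\mathcal N$ consists of a white box $W$ and black boxes $\mathcal B_1,\dots,\mathcal B_l$.

- The white box stands for all known components together. It is any nonempty prefix-closed language $W\subseteq\Sigma^*$.
- The black box $\mathcal B_i$ is an automaton with at most $n_i$ states over a known alphabet $\Sigma_i\subseteq\Sigma$ of size $k_i\ge1$.

Let $\pi_i$ erase the letters outside $\Sigma_i$. The language of the network is
$$\mathcal L(\mathcal N)=\{w\in W:\ \pi_i(w)\in\mathcal L(\mathcal B_i)\text{ for all } i\}.$$
We abbreviate $\mathcal B_i(\pi_i(w))$ to $\mathcal B_i(w)$. The *participants* of a letter $a$ form the set $\mathrm{dom}(a)=\{i:a\in\Sigma_i\}$, and the *arity* is $c=\max_a|\mathrm{dom}(a)|$. For $w\in\mathcal L(\mathcal N)$ we have
$$wa\in\mathcal L(\mathcal N)\iff wa\in W\text{ and $a$ is enabled in }\mathcal B_i(w)\text{ for all }i\in \mathrm{dom}(a).\tag{1}$$
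A letter is *local* to $i$ if $i$ is its only participant, and inserting or deleting it never affects membership in $W$.

A *specification* is a network with the same white box and alphabets, and with known components $\mathcal S_1,\dots,\mathcal S_l$. We denote its language by $G$. Completeness refers to the class of all networks that respect the bounds $n_i$.

When a shared action is refused, we do not see who refused it. We can blame component $i$ if every other participant is known to accept it. Accordingly, let $P_i=\pi_i(G)$, and let $R_i$ be the set of words $\pi_i(wa)$ such that
$$a\in\Sigma_i,\quad w\in G,\quad wa\in W\setminus G,\quad \pi_j(wa)\in P_j\ \text{ for all } j\in\mathrm{dom}(a)\setminus\{i\}.$$
Two words $u,v\in P_i$ are *apart* if, for some $z$, one of $uz,vz$ is in $P_i$ and the other is in $R_i$.

**Proposition 3.** *If $u,v\in P_i$ are apart, there is a set $\mathrm{Sep}_i(u,v)\subseteq W$ of at most $c+2$ tests such that, in every network passing them, $u$ and $v$ do not lead $\mathcal B_i$ to the same state.*

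*Proof.* Say $uz\in P_i$, and $vz=\pi_i(wa)$ as in the definition of $R_i$. We test $w$, $wa$, and a word of $G$ whose $i$th projection is $uz$. For each other participant $j$ of $a$, we also test a word of $G$ whose $j$th projection is $\pi_j(wa)$.

If the network passes, then $uz\in\mathcal L(\mathcal B_i)$. Also $\pi_j(wa)\in\mathcal L(\mathcal B_j)$ for every $j\ne i$: participants were tested for this, and for the others $\pi_j(wa)=\pi_j(w)$. Since $wa\in W$ is refused, $vz\notin\mathcal L(\mathcal B_i)$. □

A *labelling* of component $i$ is a map $\kappa_i$ from $P_i$ onto a set of $r_i\le n_i$ labels, such that words with different labels are apart. The number of *extra states* is $d_i=n_i-r_i$. The constant map is always a labelling, with $d_i=n_i-1$.

We call $\mathcal S_i$ *identifiable* if any two words of $P_i$ that lead $\mathcal S_i$ to different states are apart. We then take $\kappa_i(u)=\mathcal S_i(u)$, so that $r_i$ is the number of states of $\mathcal S_i$ used in the specification. For instance, $\mathcal S_i$ is identifiable if any two of its states are distinguished by a word of local letters, because a shortest such word witnesses apartness.

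Local letters are not required, as our running example shows. It is a pipeline of $l$ buffers with $W=\{a_0,\dots,a_l\}^*$. The buffer $\mathcal S_i$ holds between $0$ and $r-1\ge1$ items, receives an item on $a_{i-1}$, and releases one on $a_i$. The product has $r^l$ states.

Given $u\in\mathcal L(\mathcal S_i)$, replace each $a_{i-1}$ by $a_0\cdots a_{i-1}$ and each $a_i$ by $a_i\cdots a_l$. This yields a word of $G$ that projects to $u$ and leaves all other buffers empty. Hence $P_i=\mathcal L(\mathcal S_i)$. Now let $u$ leave $h$ items in buffer $i$, and let $v$ leave more. Then $va_i^{h+1}\in P_i$. Also $ua_i^{h+1}\in R_i$, since the next buffer, if there is one, is empty and would accept the last $a_i$. So every buffer is identifiable.

## 5 Testing a Grey Network

### 5.1 Lower Bounds

We first show what any complete suite must cost. The cost is multiplied over the participants of one action, and added over the network.

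**Proposition 4.** *Let $k\ge6$, $l\ge c\ge1$, $r\ge1$, $d\ge0$ and $\rho=r(d+1)^{kd}$. There is a specification of arity $c$, with a regular white box and $l$ identifiable components of $r$ states and at most $k$ letters each, such that every complete suite for $n_i=r+d$ has at least*
$$\lfloor l/c\rfloor\cdot\max\{r,(d+1)^{kd/7}\}^{c}\ \ge\ \lfloor l/c\rfloor\,\rho^{c/8}$$
*tests. This remains true if tests are chosen adaptively and report their longest executable prefix.*

*Proof.* Let $K=\lfloor k/2\rfloor-2\ge k/7$ and $X=\max\{r,(d+1)^{kd/7}\}$. The displayed inequality holds because $X^8\ge\rho$.

Form $\lfloor l/c\rfloor$ disjoint groups of $c$ components. The members of group $g$ share a letter $y_g$. Each component also has its own copies of the letters $\mathsf{inc}$, $\mathsf{shift}$, $\mathsf{zero}$ and $b_{j,0},b_{j,1}$ for $1\le j\le K$. Its specification is a counter with states $0,\dots,r-1$, starting at $0$. The letter $\mathsf{inc}$ adds one and is refused at $r-1$. The letter $y_g$ is always refused, and all other letters are loops.

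We define at least $X$ *mutants* of a member of group $g$, and some words called *keys*.

If $X=r$, a mutant adds a $y_g$-loop to one of the $r$ states, and the only key is the empty word.

Otherwise $d\ge1$, and a mutant is given by tables $f_j:\mathbb Z_d\to\mathbb Z_d$ and $\beta_j:\mathbb Z_d\to\{0,1\}$ for $j\le K$. There are $(2d)^{Kd}\ge X$ choices. The mutant has $d$ additional *lock states* $\bar x$, for $x\in\mathbb Z_d$, and starts in $\bar0$. From $\bar x$:

- $\mathsf{shift}$ leads to $\overline{x+1}$, and $b_{j,\beta_j(x)}$ leads to $\overline{f_j(x)}$;
- $y_g$ is a loop, and so is $\mathsf{zero}$ if $x=0$;
- $\mathsf{inc}$ acts as it does from counter state $0$;
- every other letter leads to counter state $0$.

The key of these tables is the concatenation, over all $(j,x)$ in a fixed order, of the words
$$\mathsf{shift}^{x}\ b_{j,\beta_j(x)}\ \mathsf{shift}^{\,d-f_j(x)}\ \mathsf{zero}.$$
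This factor takes a mutant from $\bar0$ back to $\bar 0$ if its tables have the same entries at $(j,x)$. Otherwise the mutant leaves the lock states for good. So a key keeps exactly one mutant in its lock states.

In both cases, a word is in $W$ if, after all letters $\mathsf{inc}$ are erased, it is a prefix of some $u_1\cdots u_c\,y_g$, where $u_i$ is a key of the $i$th member of group $g$. The letters $\mathsf{inc}$ are local, so all components are identifiable.

A *faulty network* is obtained by choosing one group and replacing each of its members by a mutant. There are at least $\lfloor l/c\rfloor X^c$ of them. Each agrees with the specification on words without a letter $y_g$. Each also executes some word $wy_g$, which the specification refuses. Such a word determines the faulty network, by the numbers of letters $\mathsf{inc}$ in the first case and by the keys in the second.

Hence a test, together with all its prefixes, exposes at most one faulty network. If a tester accepts the specification after fewer tests than there are faulty networks, it also accepts one of them. □

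Identifiability compares two states of a component even when they are reached in different states of the context. One might hope that it is enough to compare them within each state of the context, as the learner of [3] does. This is false even without extra states.

**Proposition 5.** *For $r\ge5$, there are a white automaton $\mathcal W$ and an $r$-state specification $\mathcal S$, over five letters, with the following properties. Every pair of states is reachable in $\mathcal W\times\mathcal S$, and distinct pairs with the same white state are inequivalent. Yet every suite that is complete for $r$-state black boxes has at least $r!/2-1$ tests.*

*Proof.* The states of $\mathcal S$ are $\mathbb Z_r$, with initial state $0$. The letter $\mathsf{shift}$ adds one, and $\mathsf{swap}$ exchanges $0$ and $1$. The letters $x$ and $\#$ act as the identity. The letter $\mathsf{zero}$ is a loop on $0$ and is refused elsewhere. For each $\sigma\ne1$ in the alternating group $A_r$, let $\mathcal B_\sigma$ be $\mathcal S$ with $x$ acting as $\sigma$.

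Maurer and Rhodes [11] proved that every function from a finite non-abelian simple group to itself has the form $x\mapsto h_0xh_1\cdots xh_t$, with constants $h_j$ in the group. Since $\mathsf{shift}$ and $\mathsf{swap}$ generate all permutations, there is a word $w_\sigma$ over $\{\mathsf{shift},\mathsf{swap},x\}$ that acts as $\sigma$ in $\mathcal B_\sigma$, and as the identity in $\mathcal S$ and in every other $\mathcal B_\tau$.

The automaton $\mathcal W$ has loops on $\mathsf{shift}$ and $\mathsf{zero}$ at its initial state. From there, a tree spells the words $\#w_\sigma\#$, and each leaf again has these two loops.

Words without $\mathsf{zero}$ permute the states of $\mathcal S$. So a suitable initial power of $\mathsf{shift}$ reaches any pair of states. Two pairs with the same white state are distinguished by moving to a leaf and applying some $\mathsf{shift}^j\,\mathsf{zero}$.

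If $\sigma$ moves $j$, then $\mathsf{shift}^j\,\#w_\sigma\#\,\mathsf{shift}^{r-j}\,\mathsf{zero}$ exposes $\mathcal B_\sigma$. Every test exposing $\mathcal B_\sigma$ lies in $\mathcal L(\mathcal W)$ and contains $\#w_\sigma\#$. No word of $\mathcal L(\mathcal W)$ contains two such factors. □

Visibility is needed too. For the next statement only, some letters are *hidden*, and a test succeeds if it is obtained from a word of $\mathcal L(\mathcal N)$ by erasing them.

**Proposition 6.** *With hidden letters, a specification of arity at most 2, with $l$ one-state components over four letters each, can require $2^l$ tests for $n_i=3$.*

*Proof.* Let $\Sigma_i=\{0_i,1_i,h_{i-1},h_i\}$, and hide $h_0,\dots,h_{l-1}$. The specification $\mathcal S_i$ allows only $0_i$ and $1_i$. The white box requires the visible part of a word to be a prefix of some $x_1\cdots x_lh_l$ with $x_i\in\{0_i,1_i\}$.

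Fix $x_1,\dots,x_l$, and let $\mathcal B_i$ have states $1,2,3$, starting in $1$. It moves from $1$ to $2$ on $h_{i-1}$. From $2$ it moves to $3$ on $x_i$, and to $1$ on the other bit. Both bits are loops on $1$ and $3$, and $h_i$ is a loop on $3$. The only test that separates this network from the specification is $x_1\cdots x_lh_l$. □

### 5.2 Addressing the States of a Black Box

Fix an alphabet of $k$ letters, a number $d\ge0$, and a map $\kappa$ from a prefix-closed set of words to a set $Q$ of labels. An *address* is a triple $(q,\mathcal A,s)$, where

- $q\in Q\cup\{\bot\}$;
- $\mathcal A$ is an automaton with states $0,\dots,2d$, whose initial state $0$ has no incoming transition;
- $s$ is a state of $\mathcal A$.

A word $u$ in the domain of $\kappa$ *matches* this address if $u=u'x$, where $\mathcal A(x)=s$ and either $\kappa(u')=q$, or $q=\bot$ and $u'=\epsilon$. A word may match many addresses. The number of addresses is $(|Q|+1)\,\alpha(k,d)$, where
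$$\alpha(k,d)=(2d+1)^{(2d+1)k+1}.$$
For $k\ge1$ we have $\alpha(k,d)\le(d+1)^{8kd}$.

Now let $\mathcal B$ be an automaton, $D$ a set of its states, and $\lambda:D\to Q$ a map. A word in the domain of $\kappa$ is *sound* if each of its prefixes $u'$, including the word itself, satisfies $\mathcal B(u')\in D$ and $\lambda(\mathcal B(u'))=\kappa(u')$.

**Proposition 7.** *Suppose that $|D|-|\lambda(D)|\le d$. Then every sound word $u$ matches an address $p$ such that all sound words matching $p$ lead to $\mathcal B(u)$.*

*Proof.* Call a state of $D$ *doubtful* if another state of $D$ has the same label. A label carried by $t\ge2$ states contributes $t-1\ge t/2$ to $|D|-|\lambda(D)|$. So there are at most $2d$ doubtful states, and we give them distinct numbers from $1,\dots,2d$.

Let $u'$ be the longest prefix of $u$ such that $\mathcal B(u')$ is not doubtful, and let $q=\kappa(u')$. If there is no such prefix, let $u'=\epsilon$ and $q=\bot$. Write $u=u'x$. Every transition that $\mathcal B$ takes while reading $x$ from $\mathcal B(u')$ ends in a doubtful state. Let $\mathcal A$ consist of these transitions, where the first step starts from state $0$, regarded as a fresh copy of $\mathcal B(u')$. Then $u$ matches $p=(q,\mathcal A,\mathcal A(x))$.

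Let a sound word $v=v'x'$ match $p$ through this factorization. If $q=\bot$, then $v'=u'=\epsilon$. Otherwise $\mathcal B(v')$ has label $q$, and $\mathcal B(u')$ is the only state of $D$ with that label. In both cases $\mathcal B(v')=\mathcal B(u')$. Every run of $\mathcal A$ copies a run of $\mathcal B$ from this state, and $\mathcal A(x')=\mathcal A(x)$. Hence $\mathcal B(v)=\mathcal B(u)$. □

Whether a word matches an address depends on $\kappa$ alone. We can therefore cover all addresses without knowing which of them describe $\mathcal B$.

### 5.3 An Almost Optimal Suite

**Theorem 1.** *Consider a specification of arity $c$ with an arbitrary white box. Let component $i$ have a labelling with $r_i$ labels, and put $d_i=n_i-r_i$ and $M_i=(r_i+1)\,\alpha(k_i,d_i)$. There is a complete suite with at most*
$$5(c+2)\sum_{i=1}^{l}k_i^2M_i^2\ +\sum_{a:\ \mathrm{dom}(a)\neq\emptyset}\ \prod_{i\in\mathrm{dom}(a)}M_i\tag{2}$$
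*tests. In particular, let $k_i\le k$, $r_i\le r$, $d_i\le d$ and $\rho=r(d+1)^{kd}\ge2$. Then $16\,lk^2\rho^{18c}$ tests suffice. If $c\le2$, then $O(l\,k^2r^2(d+1)^{16kd})$ tests suffice.*

*Proof.* Component $i$ has $M_i$ addresses, defined from $\Sigma_i$, $d_i$ and $\kappa_i$. For $w\in G$ we write $\kappa_i(w)$ for $\kappa_i(\pi_i(w))$, and we say that $w$ matches an address of $i$ if $\pi_i(w)$ does.

*The suite.* For each $i$, we form a set $U_i\subseteq G$ as follows.

(a) Take one word for each label, using $\epsilon$ for the label $\kappa_i(\epsilon)$.

(b) For each address $p$ of $i$ and each $a\in\Sigma_i$, let
$$E_i(p,a)=\{wa\in G:\ w\text{ matches }p\}.$$
If this set is nonempty, take a shortest word in it. If it contains words whose $\kappa_i$-label differs from that of the word just taken, take also a shortest one of those.

The suite $T$ contains all sets $U_i$, together with the following tests.

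(c) For all $u,v\in U_i$ with $\kappa_i(u)\ne\kappa_i(v)$, the tests $\mathrm{Sep}_i(\pi_i(u),\pi_i(v))$.

(d) For each letter $a$ with $\mathrm{dom}(a)\ne\emptyset$ and each tuple of addresses $(p_i)_{i\in\mathrm{dom}(a)}$, a shortest word $wa\in W\setminus G$ such that $w\in G$ matches every $p_i$, if there is one.

We have $|U_i|\le r_i+2k_iM_i\le3k_iM_i$. So (a), (b) and (c) contribute at most
$$|U_i|+(c+2)\binom{|U_i|}{2}\le5(c+2)k_i^2M_i^2$$
tests for component $i$. Adding (d) gives (2). The two special cases follow because at most $lk$ letters have a participant, and $M_i\le(r+1)(d+1)^{8kd}\le\rho^9$.

Let $\mathcal N$ pass $T$. We prove that $\mathcal L(\mathcal N)=G$.

*Step 1: labelling the implementation.* The words of $U_i$ are executable. Let $D_i=\{\mathcal B_i(w):w\in U_i\}$, and set $\lambda_i(\mathcal B_i(w))=\kappa_i(w)$ for $w\in U_i$. This is well defined by (c) and Proposition 3. By (a), all $r_i$ labels occur. Thus $|D_i|-|\lambda_i(D_i)|\le n_i-r_i=d_i$, and Proposition 7 applies to $\mathcal B_i$.

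*Step 2: no run is missing.* Fix $i$. We claim that every $w\in G$ satisfies
$$\mathcal B_i(w)\text{ exists},\qquad \mathcal B_i(w)\in D_i,\qquad\lambda_i(\mathcal B_i(w))=\kappa_i(w).\tag{3}$$
This holds on $U_i$, and in particular for $\epsilon$. Suppose that $wa\in G$ is a shortest word violating (3). Then $a\in\Sigma_i$, since otherwise $w$ would violate it too.

By minimality, $\pi_i(v)$ is sound for every $v\in G$ with $|v|\le|w|$. Let $p$ be the address that Proposition 7 gives for $\pi_i(w)$. Then $wa\in E_i(p,a)$, and
$$\mathcal B_i(v)=\mathcal B_i(w)\quad\text{whenever } va\in E_i(p,a)\text{ and }|v|\le|w|.\tag{4}$$

Let $va$ be the first word taken from $E_i(p,a)$ in (b), so that $|v|\le|w|$. Suppose that $\kappa_i(va)\ne\kappa_i(wa)$. Then a second word $v'a$ was taken, and $|v'|\le|w|$. By (4), the words $va,v'a\in U_i$ lead $\mathcal B_i$ to the same state. Their labels differ, which contradicts Step 1.

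So $wa$ has the same label as $va$, and by (4) it leads to the same state. Since $va\in U_i$ satisfies (3), so does $wa$, a contradiction.

The claim holds for every $i$. Hence $G\subseteq\mathcal L(\mathcal N)$, and every word of every $P_i$ is sound.

*Step 3: no run is added.* Suppose that $\mathcal L(\mathcal N)\ne G$. Then there is $wa\in\mathcal L(\mathcal N)\setminus G$ with $w\in G$. Since $wa\in W$, equivalence (1) for the specification shows that $\mathrm{dom}(a)\neq\emptyset$.

For $i\in\mathrm{dom}(a)$, let $p_i$ be the address that Proposition 7 gives for $\pi_i(w)$. The word $wa$ is a candidate in (d) for this tuple. So $T$ contains some $va\in W\setminus G$ where $v\in G$ matches every $p_i$. By Step 2, $v\in\mathcal L(\mathcal N)$ and all its projections are sound. Therefore $\mathcal B_i(v)=\mathcal B_i(w)$ for every participant $i$ of $a$. Now (1) gives $va\in\mathcal L(\mathcal N)$, so $\mathcal N$ fails this test. This contradiction completes the proof. □

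For the pipeline, Theorem 1 gives $O(l\,r^2(d+1)^{32d})$ tests. Proposition 1 gives a bound of order $r^{2l}(l+1)^{(r+d)^l-r^l+1}$.

*Remark 1.* Suppose that $W$ is given by an automaton and the labels are specification states. Then each word in (b) and (d) is a shortest path in the product of the specification with at most $c$ small address monitors. Separators are found by a reachability search in at most $c+1$ copies of the specification. These searches may be expensive, but they do not involve the system under test.

*Remark 2.* Let $\Lambda$ be the largest length of a shortest discrepancy, over all incorrect networks in the class. Every complete suite contains a test of length at least $\Lambda$. If we discard the words of (b) and (d) longer than $\Lambda$, Steps 2 and 3 still prove agreement with $G$ up to length $\Lambda$, so the suite remains complete. These words thus need be no longer than the longest test of any complete suite.

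### 5.4 Status Messages, Channels and Input Restrictions

Proposition 4 obtains its exponential dependence on $k$ from letters that the white box controls. Local letters are cheaper.

**Proposition 8.** *Let $\mathcal S_i$ be identifiable and labelled by its states, and let only $k_i'$ of its letters be non-local. Then the bound (2) holds with*
$$M_i=(r_i+1)\,\alpha(k_i',d_i)\,(k_i+1)^{2d_i(2d_i+1)}.$$
*This can be done for all such components at once.*

*Proof.* Call an address *thin* if, for each ordered pair of its states, at most one local letter leads from the first to the second. The displayed number bounds the number of thin addresses. Build $T$ using only thin addresses for $i$.

Steps 2 and 3 apply Proposition 7 to a word $w\in G$ whose projection $\pi_i(w)$ is sound. We first modify $w$. For each pair $(b,b')$ such that the run of $\mathcal B_i$ moves from $b$ to $b'$ on a local letter, fix one letter used for such a move, and use it for all such moves.

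By soundness, $\mathcal S_i$ goes from $\lambda_i(b)$ to $\lambda_i(b')$ at each of these moves. So the modified word has the same length and visits the same states of both $\mathcal B_i$ and $\mathcal S_i$. The other components and $W$ do not see the change. Hence it can replace $w$ in either step. The address constructed for it in Proposition 7 contains only transitions that it uses, and is therefore thin. □

Consider machines that communicate through unbounded FIFO channels, with visible sends and receives. Let $W$ be the set of action sequences that respect the channel discipline. Each action belongs to one machine, so $c=1$. A *status message* is modelled by one local letter for each specified state, enabled only there, and it makes the machine identifiable.

By Proposition 8, such a protocol has a complete suite that is linear in the number of machines and polynomial in their size, for fixed numbers of extra states and of send and receive actions per machine. The status messages may themselves be faulty. As $W$ is not regular here, we claim only that the suite exists.

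Theorem 1 also applies to the problem studied in [8].

**Proposition 9.** *Let $C$ be a prefix-closed set of input words that reaches $r\ge1$ states of a Mealy machine $\mathcal M$ with inputs $I$ and outputs $O$. Suppose that whenever $u,v\in C$ reach different states, these states give different outputs on some $z$ with $uz,vz\in C$. Let $k=|I||O|$. Then $O(k^2r^2(d+1)^{16kd})$ words of $C$ suffice to decide whether a Mealy machine with at most $r+d$ states agrees with $\mathcal M$ on $C$.*

*Proof.* Read Mealy machines as automata over $I\times O$, and let $W$ contain the words whose input part is in $C$. A shortest $z$ as in the hypothesis gives outputs that differ only at the last letter, so it witnesses apartness. Apply Theorem 1 with $l=1$, and run the input parts of the tests. □

## 6 Checking without a Specification

We return to the original task of [3], in which no model of the black boxes is given. We may know a finite set $Z_i$ of *probes* for component $i$, which are words of letters local to $i$. The *status* of a state of $\mathcal B_i$ is the set of probes executable from it.

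Let $r_i\le n_i$ be the number of statuses that occur; it need not be known. We assume a known bound $d_i$ such that $\mathcal B_i$ has at most $r_i+d_i$ states. The choice $Z_i=\emptyset$, $d_i=n_i-1$ is always valid.

**Theorem 2.** *Let $W$ be given by an automaton, let the probes and the bounds $d_i$ be as above, and put $M_i=(r_i+1)\,\alpha(k_i,d_i)$. An automaton for $\mathcal L(\mathcal N)$ can be computed with at most*
$$\sum_i|Z_i|\ +\ 2\sum_{a:\ \mathrm{dom}(a)\ne\emptyset}\Big(1+\sum_{i\in\mathrm{dom}(a)}|Z_i|\Big)\prod_{i\in\mathrm{dom}(a)}M_i$$
*adaptive tests. In particular, without probes, $2lk\,(2n^{8kn})^c$ tests suffice when $n_i\le n$ and $k_i\le k$.*

*Proof.* Let the white automaton have $m$ states, and put $N=m\prod_in_i$. We go through the words of length at most $2N$ in order of length. For each one we determine whether it is executable and, if so, the status of every component after it. For $\epsilon$ this takes $\sum_i|Z_i|$ tests.

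Suppose that an executable word $w$ has been processed, and consider $wa$. No test is needed if $wa\notin W$ or $\mathrm{dom}(a)=\emptyset$. Otherwise, the *outcome* of $(w,a)$ is either a refusal or the tuple of statuses of the participants after $wa$. It can be *measured* by testing $wa$ and the words $waz$, for $i\in\mathrm{dom}(a)$ and $z\in Z_i$.

Let $\kappa_i(u)$ be the status of $\mathcal B_i(u)$. An *entry* of $(w,a)$ is a tuple $(a,(p_i)_{i\in\mathrm{dom}(a)})$, where each $p_i$ is an address matched by $\pi_i(w)$. We can list these entries, because we know the statuses after all prefixes of $w$. We keep a table in which each entry is blank, holds an outcome, or is crossed out. Initially all are blank.

```
outcome(w, a):
  if no entry of (w,a) is blank, and those that are not
     crossed out all hold the same outcome o:
       return o
  measure the outcome o of (w,a)
  write o into every blank entry of (w,a)
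  cross out every entry of (w,a) holding an outcome other than o
  return o
```

For correctness, apply Proposition 7 to $\mathcal B_i$, with $D$ the set of all states and $\lambda$ the status. Every word of $\mathcal L(\mathcal B_i)$ is sound. So $(w,a)$ has an entry that determines the states of all participants of $a$. By (1), all pairs $(w',a)$ that have this entry have the same outcome. The entry is therefore never crossed out, and once filled it holds the outcome of $(w,a)$. By induction, every answer of the procedure is correct.

Each measurement fills a blank entry or crosses one out. An entry changes at most twice, and at most $\prod_{i\in\mathrm{dom}(a)}M_i$ entries occur for the letter $a$. This gives the stated number of tests.

Finally, search for automata with at most $n_i$ states whose network agrees with the computed answers on all words of length at most $2N$. Such automata exist. Their product with the white automaton has at most $N$ states, as does the true product, so the two are equivalent.

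Without probes we have $r_i=1$ and $M_i\le2n^{8kn}$, which gives the last claim. □

Any property of $\mathcal L(\mathcal N)$ that can be model checked is now decided without further tests. The lower bound of Proposition 4 applies to this learning problem as well. Indeed, the probes $\mathsf{inc}^h$, for $h<r$, give $r$ statuses in every component used there, and each such component has at most $r+d$ states.

## 7 Conclusion

Grey box checking [3] was proposed as a way to turn knowledge of an architecture into fewer tests. We have shown that, for deterministic components with visible actions, the number of tests is governed by the components that meet in a single action. It does not depend on the size of the global state space or of the known part. For identifiable components with $k\ge6$ and $\rho\ge2$, the worst case lies between $\lfloor l/c\rfloor\rho^{c/8}$ and $16\,lk^2\rho^{18c}$.

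State explosion still affects the construction of the tests, and some tests may be long. It remains open to determine the constant in the exponent, and to find natural classes of networks for which the suite can be generated in polynomial time.
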